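# Offline-to-Online Reinforcement Learning via Plug-In Experiment Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner who holds logged data and can also interact with its environment should spend online episodes only on what the logs leave unresolved. For linear MDPs, Wagenmaker and Pacchiano (2023) bounded the number of episodes required in terms of an offline-to-online concentrability coefficient. Their proof rests on an online experiment design procedure, in which a Frank–Wolfe method for a smoothed objective repeatedly calls a regret minimizer.

We give a short, self-contained proof of their upper bound. Our algorithm estimates the covariance matrices of exploration policies from the earlier steps of the MDP, solves one plug-in design problem per step, and samples from the solution. The only probabilistic tools are Hoeffding's inequality and the self-normalized bound for least squares. The argument also removes the factor $\epsilon^{-8/5}$ from the lower-order term, which those authors left as an open problem.

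## 1 Introduction

Reinforcement learning (RL) systems rarely start from nothing. Records of past interaction are often cheap, while new interaction is expensive. The records may, however, say little about the parts of the environment that decide which policy is best. It is then natural to ask how many further episodes are needed to find an $\epsilon$-optimal policy.

Wagenmaker and Pacchiano (2023) called this problem FineTuneRL and studied it in linear MDPs. Their main upper bound, their Theorem 2, concerns an algorithm named FTPedel. It says that a learner needs roughly as many episodes as the best exploration strategy would take to complete the coverage of the offline data, where better policies must be covered more accurately.

The difficulty is that the best exploration strategy depends on the unknown dynamics. FTPedel learns it while executing it. It smooths the design objective and runs an inexact Frank–Wolfe method, whose steps are implemented by a regret minimizer. A separate routine collects well-conditioned covariates to control the smoothness constants. The analysis draws on a series of lemmas of Wagenmaker and Jamieson (2022) and on the regret bound of Wagenmaker et al. (2022).

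We show that this machinery can be dropped. The design at step $h$ needs only a *coarse* description of the achievable covariance matrices, at an accuracy that does not depend on $\epsilon$. The data from steps $1,\dots,h-1$ supply this description, provided we evaluate a set of exploration policies alongside the candidate policies.

### 1.1 Summary of Contributions

1. We prove the upper bound of Wagenmaker and Pacchiano with the same assumptions, complexity measure and threshold $\beta$, up to absolute constants. No lemma from their paper or from Wagenmaker and Jamieson (2022) is used.
2. We replace online experiment design by one induction over steps and one matrix inequality (Lemmas B.4 and B.5). There is no regret analysis, optimism, smoothing, or convergence analysis of an optimization method.
3. We reduce the lower-order term from $C_{\mathsf{lot}}/\epsilon^{8/5}$ to $C_{\mathsf{lot}}$, which is polylogarithmic in $1/\epsilon$.

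Section 2 discusses earlier work and Section 3 fixes the setting. Section 4 states the result, Section 5 gives the algorithm, and Section 6 lists open questions. The complete proof is in Appendices A and B.

## 2 Related Work

**Online RL.** FTPedel extends the Pedel algorithm of Wagenmaker and Jamieson (2022), which builds on elimination methods for linear bandits (Fiez et al., 2019). We keep their elimination loop and their estimator of feature visitations. For tabular MDPs, Al-Marjani et al. (2023) meet coverage requirements by a different route, a game between two online learners.

Our exploration scheme is closest to work on deployment-efficient RL. Huang et al. (2022) explore one step at a time and estimate covariance matrices entrywise by policy evaluation. Qiao and Wang (2022) solve a plug-in design at each step, using two discretized policy sets, one for exploration and one for evaluation. We borrow these ideas. Their guarantees are worst-case and involve no offline data. To compete with the best design for a given instance and dataset, we approximate the entire set of achievable covariances, and we absorb the estimation error by mixing in a well-conditioned design.

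**Offline RL.** Our estimator is least-squares policy evaluation in plug-in form (Duan et al., 2020). Its error identity is a version of the simulation lemma (Kearns and Singh, 2002).

**Bridging Online and Offline RL.** Later work treats tabular MDPs (Li et al., 2023), general confidence-based algorithms (Huang et al., 2025) and linear mixture MDPs (Zhang and Sinclair, 2026). For linear MDPs, Tan et al. (2024) improve the dependence on the horizon under a different complexity measure, and their PAC algorithm retains the online design routine of Pedel. We know of no earlier proof of the FTPedel bound that avoids this routine.

## 3 Preliminaries

**Notation.** We write $\|x\|_B^2=x^\top Bx$, and $\|\cdot\|_F$ for the Frobenius norm. For $B\succeq0$, the inequality $\|x\|_{B^{-1}}^2\le t$ means $xx^\top\preceq tB$, which agrees with the usual meaning when $B$ is invertible. The notation $O(\cdot)$ hides only absolute constants. As is customary, value functions and decision rules are taken to be measurable.

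**Markov Decision Processes.** An episode starts at a fixed state $s_1$ and has $H$ steps. At step $h$ the learner chooses $a_h$, receives $r_h\in[0,1]$, and moves to $s_{h+1}\sim P_h(\cdot\mid s_h,a_h)$. A Markov policy $\pi$ has value $V_0^\pi=\mathbb E_\pi\sum_hr_h$ and gap $\Delta_\pi=V_0^\star-V_0^\pi$, where $V_0^\star=\sup_\pi V_0^\pi$. It is $\epsilon$-optimal if $\Delta_\pi\le\epsilon$. We take $\epsilon,\delta\in(0,1/2]$.

### 3.1 Linear MDPs

**Definition 3.1** (Jin et al., 2020). An MDP is *linear* with known features $\phi(s,a)\in\mathbb R^d$ if, for unknown vector measures $\mu_h$ and vectors $\theta_h$,
$$P_h(\cdot\mid s,a)=\langle\phi(s,a),\mu_h(\cdot)\rangle,\qquad \mathbb E[r_h\mid s,a]=\langle\phi(s,a),\theta_h\rangle .$$
The normalization is $\|\phi(s,a)\|_2\le1$, $\||\mu_h|(\mathcal S)\|_2\le\sqrt d$ and $\|\theta_h\|_2\le\sqrt d$.

For $c\in\{0,1\}$ and a bounded function $v$, the vector $w=c\theta_h+\int v\,d\mu_h$ therefore satisfies
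$$\mathbb E[cr_h+v(s_{h+1})\mid s,a]=\langle\phi(s,a),w\rangle,\qquad\|w\|_2\le\sqrt d\,(c+\|v\|_\infty).\tag{3.1}$$

Let $\phi_{\pi,h}=\mathbb E_\pi\,\phi(s_h,a_h)$ and $\Lambda_{\pi,h}=\mathbb E_\pi\,\phi(s_h,a_h)\phi(s_h,a_h)^\top$. For a distribution $\omega$ over policies, let $\Lambda_{\omega,h}=\mathbb E_{\pi\sim\omega}\Lambda_{\pi,h}$. The set of all these matrices is $\Omega_h$.

**Assumption 1** (Full rank covariates). $\lambda^\star:=\min_h\sup_\pi\lambda_{\min}(\Lambda_{\pi,h})>0$.

Note that $\lambda^\star\le1$. The learner does not know $\lambda^\star$.

**Policy Cover.** The complexity measure of Wagenmaker and Pacchiano refers to a set $\Pi_{\mathsf{lsm}}$ of linear softmax policies. This set is chosen to contain an $\epsilon$-optimal policy for every linear MDP with features $\phi$. We use only this defining property, so $\Pi_{\mathsf{lsm}}$ may be any set that has it.

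### 3.2 Offline Data and FineTuneRL

The learner receives transitions $\mathfrak D_{\rm off}=\{(h_t,s_t,a_t,r_t,s_t')\}_{t=1}^{T_{\rm off}}$, where $h_t$ is the step of the $t$-th transition. Let $\Lambda_{\rm off}^h=\sum_{t:h_t=h}\phi(s_t,a_t)\phi(s_t,a_t)^\top$.

**Assumption 2** (Offline data). Given the earlier transitions and $(h_t,s_t,a_t)$, the pair $(r_t,s_t')$ has the law that the MDP assigns to $(s_t,a_t)$ at step $h_t$.

The data may thus be collected adaptively, and need not form trajectories. Only online episodes are counted.

## 4 Main Results

**Definition 4.1** (Wagenmaker and Pacchiano, 2023). The *offline-to-online concentrability coefficient* and the *minimal online samples for coverage* are
$$C^h_{\mathsf{o2o}}(\mathfrak D_{\rm off},\epsilon,T)=\inf_{\Lambda\in\Omega_h}\max_{\pi\in\Pi_{\mathsf{lsm}}}\frac{\|\phi_{\pi,h}\|^2_{(T\Lambda+\Lambda_{\rm off}^h)^{-1}}}{\Delta_\pi^2\vee\epsilon^2},$$
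$$T^h_{\mathsf{o2o}}(\mathfrak D_{\rm off},\epsilon;\beta)=\inf\{T\ge0:\ C^h_{\mathsf{o2o}}(\mathfrak D_{\rm off},\epsilon,T)\le1/\beta\}.$$

**Theorem 1.** *There is an absolute constant $C$ for which the following holds. Under Assumptions 1 and 2, with probability at least $1-\delta$, Algorithm 1 returns an $\epsilon$-optimal policy after at most*
$$O\Big(\log\frac H{\epsilon\lambda^\star}\Big)\cdot\Big(\sum_{h=1}^HT^h_{\mathsf{o2o}}(\mathfrak D_{\rm off},\epsilon;\beta)+\frac{d^4H\beta}{(\lambda^\star)^3}\Big)$$
*online episodes, where*
$$\beta=CdH^5\log\frac{dH(1+T_{\rm off})\log(e/\delta)}{\epsilon\lambda^\star}+CH^4\log\frac1\delta .$$

The next statement has the form used by Wagenmaker and Pacchiano. It implies their Theorem 2, which has $C_{\mathsf{lot}}/\epsilon^{8/5}$ in place of $C_{\mathsf{lot}}$.

**Corollary 1.** *On the same event, the number of online episodes is at most*
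$$O\Big(\log\frac1\epsilon\Big)\cdot\sum_{h=1}^HT^h_{\mathsf{o2o}}(\mathfrak D_{\rm off},\epsilon;\beta)+C_{\mathsf{lot}},$$
*where $C_{\mathsf{lot}}=\mathrm{poly}\big(d,H,\log\frac1\delta,\frac1{\lambda^\star},\log\frac1\epsilon,\log(1+T_{\rm off})\big)$.*

**Remark 4.1** (Why coarse estimates suffice). Suppose covariance matrices are known up to error $\gamma$. Then $T$ episodes of the plug-in version of a design $\Lambda$ yield at least $T\Lambda-O(\gamma T)I$. Another $T$ episodes of a well-conditioned design yield about $\lambda^\star TI$, which repays the deficit once $\gamma$ is a small multiple of $\lambda^\star$. Ignorance of the dynamics thus costs a factor of two, plus the price of reaching accuracy of order $\lambda^\star$.

## 5 Algorithm Description

**Candidates and Explorers.** Let $\mathcal Q$ be a finite set of bounded functions of $(s,a)$, and let $\eta>0$. For each $q\in\mathcal Q$, fix a decision rule that always picks an action whose $q$-value is within $\eta$ of $\sup_aq(s,a)$. Let $\mathrm{Gr}(\mathcal Q,\eta)$ be the set of policies that use one of these rules at each step. It has at most $|\mathcal Q|^H$ elements. We use two such sets.

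- The *candidates* $\Pi$ have $\eta=\epsilon/(6H)$. Here $\mathcal Q$ consists of the functions $\langle\phi,w\rangle$, with $w$ in an $\eta$-net of the ball of radius $H\sqrt d$.
- The *explorers* $\Psi_\gamma$, for $\gamma\in(0,1/2]$, have $\eta=\gamma/(3H)$. Here $\mathcal Q$ consists of linear functions as above, together with the functions $\phi^\top M\phi$, with $M$ in an $\eta$-net of the unit Frobenius ball.

A ball of radius $R$ in $\mathbb R^m$ has an $\eta$-net of size at most $(1+2R/\eta)^m$. With such nets,
$$\log|\Pi|=O\big(dH\log\tfrac{dH}\epsilon\big),\qquad\log|\Psi_\gamma|=O\big(d^2H\log\tfrac{dH}\gamma\big).\tag{5.1}$$

**Estimates.** Given step-$h$ data $\mathfrak D_h=\{(\phi_i,r_i,s_i')\}_i$, let $A_h=I+\sum_i\phi_i\phi_i^\top$ and $\hat\theta_h=A_h^{-1}\sum_i\phi_ir_i$. For a deterministic policy $\pi$, define linear functionals recursively by $\hat{\mathbb E}_{\pi,1}[f]=f(s_1,\pi_1(s_1))$ and
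$$\hat\phi_{\pi,h}=\hat{\mathbb E}_{\pi,h}[\phi],\qquad\hat{\mathbb E}_{\pi,h+1}[f]=\sum_{i\in\mathfrak D_h}\big(\hat\phi_{\pi,h}^\top A_h^{-1}\phi_i\big)\,f\big(s_i',\pi_{h+1}(s_i')\big).\tag{5.2}$$
Set $\hat\Lambda_{\pi,h}=\hat{\mathbb E}_{\pi,h}[\phi\phi^\top]$ and $\hat V^\pi=\sum_h\langle\hat\phi_{\pi,h},\hat\theta_h\rangle$. Both $\hat\phi_{\pi,h}$ and $\hat\Lambda_{\pi,h}$ use only data from steps before $h$.

**Parameters.** The algorithm keeps a tolerance $\tau$ for values and a tolerance $\gamma$ for covariances. For a large absolute constant $C_0$, the current $\gamma$ determines
$$\iota=\log\frac{dH(1+T_{\rm off})\log(e/\delta)}{\epsilon\gamma},\quad\kappa=C_0H^4\Big(dH\iota+\log\frac1\delta\Big),\quad L=\frac{d^4\kappa}{\gamma^2},\quad N=\Big\lceil\frac{40L}{\gamma\epsilon^2}\Big\rceil .$$

---

**Algorithm 1** (Fine-tuning by plug-in design)

Set $\Pi_{\rm act}\leftarrow\Pi$, $\tau\leftarrow H/8$ and $\gamma\leftarrow1/2$. While $\tau>\epsilon/16$, run the following *round*.

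1. For $h=1,\dots,H$:

   (a) From this round's $\mathfrak D_1,\dots,\mathfrak D_{h-1}$, compute $\hat\Omega_h=\mathrm{conv}\{\hat\Lambda_{\rho,h}:\rho\in\Psi_\gamma\}$ and the *targets*
   $$X_h=\Big\{\tfrac{\sqrt\kappa}{\tau}\,\hat\phi_{\pi,h}:\pi\in\Pi_{\rm act}\Big\}\cup\Big\{\sqrt L\,\hat\phi_{\rho,h}:\rho\in\Psi_\gamma\Big\}.$$

   (b) Let $n_h$ be the least integer $n\in[L,N]$ for which some $\hat\Lambda\in\hat\Omega_h$ satisfies
   $$n(\hat\Lambda-2\gamma I)+\Lambda_{\rm off}^h\succeq xx^\top\quad\text{for all }x\in X_h.\tag{5.3}$$

   (c) If there is no such $n$, or if no element of $\hat\Omega_h$ is $\succeq6\gamma I$, halve $\gamma$ and *abort* the round.

   (d) Write the solution as $\hat\Lambda=\mathbb E_{\rho\sim\omega_h}\hat\Lambda_{\rho,h}$. Play $n_h$ episodes, each with an independent $\rho\sim\omega_h$. Let $\mathfrak D_h$ consist of their step-$h$ transitions and the offline step-$h$ transitions.

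2. Remove from $\Pi_{\rm act}$ each $\pi$ with $\hat V^\pi<\max_{\pi'\in\Pi_{\rm act}}\hat V^{\pi'}-2\tau$. Halve $\tau$.

Return any policy in $\Pi_{\rm act}$.

---

The first group of targets makes the values of the active candidates accurate to $\tau$. The second makes the covariances of the explorers accurate to $\gamma$ at the next step, so that the next design can be trusted.

## 6 Conclusion

The instance-dependent guarantee for FineTuneRL follows from policy evaluation and plug-in design alone. Taking $\mathfrak D_{\rm off}=\emptyset$ gives an equally short proof of a Pedel-type bound for online RL. We have not revisited the lower bounds of Wagenmaker and Pacchiano.

**Improving the Algorithm.** Like FTPedel, Algorithm 1 enumerates exponentially many policies and relies on Assumption 1. We do not know whether the same leading term is attainable in polynomial time, or with a lower-order term free of $\lambda^\star$.

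## A Technical Results

**Proposition A.1** (Abbasi-Yadkori et al., 2011, Theorem 1). *Let $(\mathcal F_t)$ be a filtration. Let $\phi_t\in\mathbb R^d$ be $\mathcal F_{t-1}$-measurable. Let $\xi_t$ be $\mathcal F_t$-measurable and, given $\mathcal F_{t-1}$, centered and subgaussian with variance proxy $b^2$. Put $A^{(t)}=I+\sum_{i\le t}\phi_i\phi_i^\top$. With probability at least $1-p$, for all $t$,*
$$\Big\|\sum_{i\le t}\phi_i\xi_i\Big\|_{(A^{(t)})^{-1}}\le b\sqrt{\log\det A^{(t)}+2\log(1/p)} .$$

## B Proof of Upper Bound

### B.1 Policy Covers

**Lemma B.1.** *The set $\Pi$ contains an $\epsilon/2$-optimal policy. Every $\Lambda\in\Omega_h$ is within Frobenius distance $\gamma$ of $\mathrm{conv}\{\Lambda_{\rho,h}:\rho\in\Psi_\gamma\}$.*

*Proof.* We use the standard bound for greedy policies (cf. Singh and Yee, 1994). Take any bounded reward, with optimal action values $Q_k$ and $V_k=\sup_aQ_k$. Suppose each $Q_k$ is uniformly within $\eta$ of some $q_k\in\mathcal Q$. The policy $\pi\in\mathrm{Gr}(\mathcal Q,\eta)$ built from $q_1,\dots,q_H$ satisfies $V_k(s)-Q_k(s,\pi_k(s))\le3\eta$. Its suboptimality is therefore
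$$\sum_k\mathbb E_\pi[V_k(s_k)-Q_k(s_k,a_k)]\le3H\eta .$$

For the true reward, (3.1) shows that each $Q_k$ is linear with a coefficient of norm at most $H\sqrt d$. This gives the first claim.

Now let $\|M\|_F\le1$, and let the reward be $\phi^\top M\phi$ at step $h$ and zero elsewhere. Then $Q_h=\phi^\top M\phi$, and every other $Q_k$ is linear with a coefficient of norm at most $\sqrt d$. A policy $\pi$ has value $\langle M,\Lambda_{\pi,h}\rangle$, so
$$\langle M,\Lambda\rangle\le\max_{\rho\in\Psi_\gamma}\langle M,\Lambda_{\rho,h}\rangle+\gamma\qquad\text{for all }\Lambda\in\Omega_h .$$
Thus no hyperplane separates $\Lambda$ from the convex hull by more than $\gamma$, which proves the second claim. ∎

Definition 4.1 refers to $\Pi_{\mathsf{lsm}}$, while the algorithm uses $\Pi$. The next lemma passes from one to the other.

**Lemma B.2.** *Let $G\succeq0$ satisfy $\phi_{\pi,h}\phi_{\pi,h}^\top\preceq(\Delta_\pi\vee\epsilon)^2G$ for all $\pi\in\Pi_{\mathsf{lsm}}$. Then every policy $\pi$ satisfies $\phi_{\pi,h}\phi_{\pi,h}^\top\preceq(\Delta_\pi+4\epsilon)^2(G+I)$.*

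*Proof.* Fix $u$ with $\|u\|_{G+I}\le1$, and let $J(\pi)=V_0^\pi+\langle u,\phi_{\pi,h}\rangle$. By hypothesis, $J\le V_0^\star+\epsilon$ on $\Pi_{\mathsf{lsm}}$.

Keep the transitions, and use deterministic rewards with vectors
$$\theta_k'=\tfrac13\big(\theta_k+\mu_k(\mathcal S)+\mathbf 1\{k=h\}u\big).$$
Since $\langle\phi,\mu_k(\mathcal S)\rangle=1$ and $\|u\|_2\le1$, these rewards lie in $[0,1]$ and $\|\theta_k'\|_2\le\sqrt d$. This is a linear MDP in which $\pi$ has value $(J(\pi)+H)/3$.

The set $\Pi_{\mathsf{lsm}}$ contains an $\epsilon$-optimal policy for this MDP, so $J(\pi)\le V_0^\star+4\epsilon$ for every $\pi$. Equivalently, $\langle u,\phi_{\pi,h}\rangle\le\Delta_\pi+4\epsilon$. Taking the supremum over $u$ gives $\|\phi_{\pi,h}\|_{(G+I)^{-1}}\le\Delta_\pi+4\epsilon$. ∎

### B.2 Estimation of Values and Covariances

Within a round, let $U_{\pi,h}=\sqrt\kappa\,\max_{k<h}\|\hat\phi_{\pi,k}\|_{A_k^{-1}}$, with $U_{\pi,1}=0$.

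**Lemma B.3.** *There is an event $\mathcal E$ of probability at least $1-\delta$ on which the following hold in every round, whenever the data involved have been collected.*

*(a) For $\pi\in\Pi$, $\ |\hat V^\pi-V_0^\pi|\le U_{\pi,H+1}$.*

*(b) For $\pi\in\Pi\cup\Psi_\gamma$, both $\|\hat\phi_{\pi,h}-\phi_{\pi,h}\|_2$ and $\|\hat\Lambda_{\pi,h}-\Lambda_{\pi,h}\|_F$ are at most $d^2U_{\pi,h}$.*

*(c) $A_h\succeq n_h(\Lambda_{\omega_h,h}-\gamma I)+\Lambda_{\rm off}^h$.*

*Proof.* Each pair $(\tau,\gamma)$ labels at most one round. There are at most $2H/\epsilon$ possible values of $\tau$, and the possible values of $\gamma$ sum to $1$. It therefore suffices to fix a pair and bound the failure probability of each claim by $\delta'=\delta\gamma\epsilon/(6H)$.

*One regression.* Fix a step $k$, a number $c\in\{0,1\}$, and a nonrandom function $v$ with $c+\|v\|_\infty\le b$. Let $w$ be the vector in (3.1), and let
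$$\hat w=A_k^{-1}\sum_{i\in\mathfrak D_k}\phi_i\big(cr_i+v(s_i')\big).$$
Then $\hat w-w=A_k^{-1}(\sum_i\phi_i\xi_i-w)$, where $\xi_i=cr_i+v(s_i')-\langle\phi_i,w\rangle$.

List all offline transitions in order, followed by all online transitions in order. Keep the offline step-$k$ transitions and the online transitions collected for this round's $\mathfrak D_k$, and set $\phi_i=0$, $\xi_i=0$ for the rest. Whether a transition is kept is determined before its outcome is drawn. By Assumption 2 and Hoeffding's lemma, Proposition A.1 applies to this sequence, even though earlier rounds used the same offline data. Since $|\mathfrak D_k|\le T_{\rm off}+N$, with probability at least $1-p$,
$$\|\hat w-w\|_{A_k}\le bR(p),\qquad R(p):=\sqrt{d\log(1+T_{\rm off}+N)+2\log(1/p)}+\sqrt d.\tag{B.1}$$

We have $\log(1+T_{\rm off}+N)=O(\iota+\log C_0)$ and $\log(1/\delta')=\log(1/\delta)+O(\iota)$. So by (5.1), for $C_0$ large enough,
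$$R\Big(\frac{\delta'}{H|\Pi|}\Big)\le\frac{\sqrt\kappa}{H^2},\qquad R\Big(\frac{\delta'}{2d^2H^2|\Pi\cup\Psi_\gamma|}\Big)\le\frac{\sqrt{d\kappa}}{H^2}.\tag{B.2}$$

*Telescoping.* Fix $\pi$, $h$, $c$ and a bounded function $v_h$. For $k<h$, define
$$v_k(s)=\mathbb E_\pi[cr_k+v_{k+1}(s_{k+1})\mid s_k=s].$$
Let $w_k,\hat w_k$ be the vectors above for step $k$ and $v=v_{k+1}$. Then $v_k(s)=\langle\phi(s,\pi_k(s)),w_k\rangle$, so (5.2) gives
$$\hat{\mathbb E}_{\pi,k}[v_k]=\langle\hat\phi_{\pi,k},w_k\rangle,\qquad c\langle\hat\phi_{\pi,k},\hat\theta_k\rangle+\hat{\mathbb E}_{\pi,k+1}[v_{k+1}]=\langle\hat\phi_{\pi,k},\hat w_k\rangle .$$
Subtract these identities, sum over $k<h$, and apply Cauchy–Schwarz:
$$\Big|c\sum_{k<h}\langle\hat\phi_{\pi,k},\hat\theta_k\rangle+\hat{\mathbb E}_{\pi,h}[v_h]-v_1(s_1)\Big|\le\frac{U_{\pi,h}}{\sqrt\kappa}\sum_{k<h}\|\hat w_k-w_k\|_{A_k}.\tag{B.3}$$

*Claim (a).* Take $c=1$, $h=H+1$ and $v_{H+1}=0$. The left side of (B.3) is $|\hat V^\pi-V_0^\pi|$. Apply (B.1) with $b=H$ to the $H|\Pi|$ regressions involved, and use the first bound in (B.2).

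*Claim (b).* Take $c=0$ and $v_h(s)=f(s,\pi_h(s))$, where $f$ is an entry of $\phi$ or of $\phi\phi^\top$. The left side of (B.3) is the estimation error of that entry. At most $2d^2H^2|\Pi\cup\Psi_\gamma|$ regressions are involved, each with $b=1$. By the second bound in (B.2), every entry has error at most $\sqrt d\,U_{\pi,h}$. There are at most $d^2$ entries in each estimate, so (b) follows.

*Claim (c).* Given the past, the $n_h\ge L$ episodes played for step $h$ are i.i.d. By Hoeffding's inequality, each entry of their average of $\phi\phi^\top$ is within $\gamma/d$ of its mean, except with probability $2e^{-L\gamma^2/(2d^2)}\le2e^{-\kappa/2}$. If this holds for all entries, the average is $\succeq\Lambda_{\omega_h,h}-\gamma I$. The total failure probability is at most $2d^2He^{-\kappa/2}\le\delta'$. ∎

The rest of the proof is deterministic and takes place on $\mathcal E$.

### B.3 Plug-In Experiment Design

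We first show that the design delivers the required accuracy.

**Lemma B.4.** *Whenever a round reaches step $h$, all $\rho\in\Psi_\gamma$ and $\pi\in\Pi_{\rm act}$ satisfy*
$$\|\hat\Lambda_{\rho,h}-\Lambda_{\rho,h}\|_F\le\gamma,\qquad\|\hat\phi_{\rho,h}\|_2\le2,\qquad\|\hat\phi_{\pi,h}-\phi_{\pi,h}\|_2\le d^2\tau.\tag{B.4}$$
*If the round is not aborted, then $|\hat V^\pi-V_0^\pi|\le\tau$ for all $\pi\in\Pi_{\rm act}$.*

*Proof.* Assume inductively that $A_k\succeq xx^\top$, that is $\|x\|_{A_k^{-1}}\le1$, for all $k<h$ and $x\in X_k$. By the definition of the targets, $U_{\pi,h}\le\tau$ and $U_{\rho,h}\le\sqrt{\kappa/L}=\gamma/d^2$. Lemma B.3(b) gives (B.4).

If data are collected at step $h$, then Lemma B.3(c), (B.4) and (5.3) give, in turn,
$$A_h\succeq n_h(\Lambda_{\omega_h,h}-\gamma I)+\Lambda_{\rm off}^h\succeq n_h(\hat\Lambda-2\gamma I)+\Lambda_{\rm off}^h\succeq xx^\top\qquad(x\in X_h).$$
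This continues the induction. After step $H$ we have $U_{\pi,H+1}\le\tau$, and Lemma B.3(a) applies. ∎

We next bound the cost of the design by exhibiting a feasible point.

**Lemma B.5.** *A round is aborted only if $\gamma>\lambda^\star/8$. If $\beta\ge160^2\kappa$ and all active policies have $\Delta_\pi\le16\tau$, then whenever data are collected at step $h$,*
$$n_h\le2\,T^h_{\mathsf{o2o}}(\mathfrak D_{\rm off},\epsilon;\beta)+\frac{\beta+L}\gamma+3 .$$

*Proof.* By Lemma B.1 and (B.4),
$$\text{for every }\Lambda\in\Omega_h\text{ there is }\Lambda'\in\hat\Omega_h\text{ with }\Lambda'\succeq\Lambda-2\gamma I.\tag{B.5}$$
Also by (B.4), the target of an explorer satisfies $xx^\top\preceq4LI$. Since $(y+z)(y+z)^\top\preceq2yy^\top+2\|z\|_2^2I$ and $2d^4\kappa\le L$, the target of an active policy $\pi$ satisfies
$$xx^\top\preceq\frac{2\kappa}{\tau^2}\phi_{\pi,h}\phi_{\pi,h}^\top+LI.\tag{B.6}$$

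*Aborting.* If $\gamma\le\lambda^\star/8$, then (B.5) and compactness give $\Lambda_0\in\hat\Omega_h$ with $\Lambda_0\succeq6\gamma I$. As $\tau>\epsilon/16$ and $\kappa\le L/4$, every target has $\|x\|_2^2\le160L/\epsilon^2\le4\gamma N$. So $(N,\Lambda_0)$ satisfies (5.3), and the round is not aborted at step $h$.

*Cost.* Suppose data are collected at step $h$, so that some $\Lambda_0\in\hat\Omega_h$ is $\succeq6\gamma I$. Let $T=T^h_{\mathsf{o2o}}(\mathfrak D_{\rm off},\epsilon;\beta)+1$. Since $C^h_{\mathsf{o2o}}$ is nonincreasing in $T$, there is $\Lambda\in\Omega_h$ such that $B=T\Lambda+\Lambda_{\rm off}^h$ satisfies
$$\phi_{\pi,h}\phi_{\pi,h}^\top\preceq(\Delta_\pi\vee\epsilon)^2\cdot\frac{2B}\beta\qquad(\pi\in\Pi_{\mathsf{lsm}}).$$
Active policies have $\Delta_\pi+4\epsilon\le80\tau$. For them, Lemma B.2 gives
$$\frac{2\kappa}{\tau^2}\phi_{\pi,h}\phi_{\pi,h}^\top\preceq2\cdot80^2\kappa\Big(\frac{2B}\beta+I\Big)\preceq B+\beta I .$$
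With (B.6), this shows that every target satisfies $xx^\top\preceq B+(\beta+4L)I$.

Take $\Lambda'$ from (B.5), and set
$$n=\Big\lceil2T+\frac{\beta+L}\gamma\Big\rceil,\qquad\hat\Lambda=\frac Tn\Lambda'+\frac{n-T}n\Lambda_0\in\hat\Omega_h .$$
Then
$$n(\hat\Lambda-2\gamma I)+\Lambda_{\rm off}^h\ \succeq\ T(\Lambda-4\gamma I)+4\gamma(n-T)I+\Lambda_{\rm off}^h\ =\ B+4\gamma(n-2T)I .$$
The right side dominates $B+4(\beta+L)I$, so $(n,\hat\Lambda)$ satisfies (5.3). Also $n\ge L$. If $n\le N$, minimality gives $n_h\le n$. Otherwise $n_h\le N<n$. ∎

### B.4 Completing the Proof

*Proof of Theorem 1.* Let $\tilde\pi$ be a best policy in $\Pi$. We claim that, between rounds, $\tilde\pi$ is active and every active $\pi$ satisfies $V_0^{\tilde\pi}-V_0^\pi\le8\tau$.

This holds initially because $8\tau=H$, and an aborted round changes neither $\tau$ nor $\Pi_{\rm act}$. In a completed round, the values of active policies are estimated to within $\tau$ by Lemma B.4. Hence $\tilde\pi$ survives, and every survivor has value within $4\tau$ of $V_0^{\tilde\pi}$. The claim therefore still holds after $\tau$ is halved.

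By Lemma B.1, active policies thus have $\Delta_\pi\le8\tau+\epsilon/2$. At termination $\tau\le\epsilon/16$, so the output is $\epsilon$-optimal. During a round $\tau>\epsilon/16$, so $\Delta_\pi\le16\tau$.

By Lemma B.5, $\gamma>\lambda^\star/16$ throughout. So at most $\log_2(8/\lambda^\star)$ rounds are aborted, and $\lceil\log_2(2H/\epsilon)\rceil$ rounds are completed. The same lower bound on $\gamma$ gives $\beta\ge160^2\kappa$ in every round, once $C$ is large enough. By Lemma B.5, each round then uses at most
$$2\sum_{h=1}^HT^h_{\mathsf{o2o}}(\mathfrak D_{\rm off},\epsilon;\beta)+O\Big(\frac{d^4H\beta}{(\lambda^\star)^3}\Big)$$
episodes. Multiplying by the number of rounds proves the theorem. ∎

*Proof of Corollary 1.* If $H/\lambda^\star\le1/\epsilon$, the logarithmic factor in Theorem 1 is $O(\log\frac1\epsilon)$, and the claim follows. Otherwise, choosing $\Lambda\succeq(\lambda^\star/2)I$ in Definition 4.1 gives
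$$T^h_{\mathsf{o2o}}(\mathfrak D_{\rm off},\epsilon;\beta)\le\frac{2\beta}{\lambda^\star\epsilon^2}\le\frac{2\beta H^2}{(\lambda^\star)^3}.$$
In this case the whole bound of Theorem 1 is at most $C_{\mathsf{lot}}$. ∎
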